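# Existence of Solutions of Bicriteria Linear Semi-Infinite Problems Is Undecidable

Claude

*Autonomous unpublished manuscript*

We study linear vector semi-infinite problems in real variables whose constraints form finitely many families, each polynomial, with rational coefficients, in one index $n\in\mathbb N$. Already for two criteria and quadratic dependence on $n$, no algorithm decides whether a minimal, a properly minimal or a weakly minimal point exists. With one criterion, or with linear dependence on $n$, these questions are decidable. For three or more criteria and a right-hand side depending affinely on a parameter $e\in\mathbb N$, the three sets of parameters at which solutions exist range exactly over the nested triples of recursively enumerable sets.

## 0. Introduction

Todorov [1] sought necessary and sufficient conditions for the solvability of linear vector semi-infinite problems, and the relations between three notions of solvability. His conditions settle the matter outside a nowhere dense set of problems. We show that no effective condition covers the remaining problems, even when the data are finitely many quadratic polynomials with rational coefficients.

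We use the notation of [1]. Let $T$ be a compact Hausdorff space. A problem is a triple $\sigma=(B,b,P)$, where $B:T\to\mathbb R^N$ and $b:T\to\mathbb R$ are continuous and $P=(p_1,\dots,p_l)$, $p_i\in\mathbb R^N$. These triples form a Banach space $\theta$ under the supremum norm. Put

$$Z(\sigma)=\{x\in\mathbb R^N:\langle B(t),x\rangle\le b(t),\ t\in T\},\qquad P(x)=(\langle p_1,x\rangle,\dots,\langle p_l,x\rangle).$$

Inequalities between vectors are understood coordinatewise. The *Slater condition* means that some $x$ satisfies all constraints strictly.

**0.1. Definition.** A point $x\in Z(\sigma)$ is *weakly minimal* if no $y\in Z(\sigma)$ has $P(y)<P(x)$. It is *minimal* if no $y\in Z(\sigma)$ has $P(y)\le P(x)$, $P(y)\ne P(x)$. A minimal point $x$ is *properly minimal* [2] if there is $M>0$ such that, whenever $y\in Z(\sigma)$ and $\langle p_i,x-y\rangle>0$, some $j$ satisfies $\langle p_i,x-y\rangle\le M\langle p_j,y-x\rangle$.

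Let $LW$, $LM$ and $LP$ be the sets of problems having a weakly minimal, a minimal and a properly minimal point, respectively. By [1, Theorem 2.4], if $|T|\ge N$, then

$$\emptyset\ne\operatorname{int}LP\subset LP\subset LM\subset LW\subset\overline{\operatorname{int}LP}.\tag{0.1}$$

To speak of algorithms we need problems with a finite description. Let $\mathbb N=\{0,1,2,\dots\}$.

**0.2. Definition.** A *polynomial system* is a system

$$g_j(x,n)=b_j(n)-\langle B_j(n),x\rangle\ge0,\qquad n\in\mathbb N,\quad j=1,\dots,m,$$

where $b_j$ and the coordinates of $B_j$ are polynomials in $n$ with rational coefficients. Its *degree* is the largest of the degrees $d_j$ of the $g_j$ in $n$. A *polynomial problem* is such a system together with rational criteria $p_1,\dots,p_l$. A *line* is a sequence of polynomial problems $\sigma_e=(B,b^0+eb^1,P)$, $e\in\mathbb N$.

Ordinary linear inequalities are families of degree zero. A polynomial problem is an element of $\theta$ for $T=\{1,\dots,m\}\times(\mathbb N\cup\{\infty\})$: divide $g_j$ by $(n+1)^{d_j}$ and extend it to $n=\infty$ by continuity. This does not change the feasible set.

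We write *r.e.* for recursively enumerable. Our main result, Theorem 3.2, has two parts.

- For every r.e. set $A\subset\mathbb N$ there is a line of degree two, with two criteria, such that $\sigma_e\in LP$ for $e\in A$ and $\sigma_e\notin LW$ for $e\notin A$. Hence for polynomial problems with $l\ge2$ each of the three solvability questions is equivalent to the halting problem.
- For $l\ge3$, the traces of $LP$, $LM$, $LW$ on lines are exactly the nested triples of r.e. sets. Thus the inclusions in (0.1) are the only relations between these three r.e. sets.

The problems constructed satisfy the Slater condition, and their criteria are positive on the feasible set. So neither infeasibility nor unboundedness causes the difficulty.

Earlier conditions for solvability concern other classes of problems. For semialgebraic index sets and data defined over the rationals, all three questions are decidable by Tarski's theorem [3]. For vector problems with finitely many polynomial constraints, [4] gives an existence criterion in the convex case and [5] gives certificates of nonexistence. Scalar semi-infinite problems are treated by elimination in [6]. A finite procedure for the truncated moment problem on $\mathbb N$, which is dual to a single polynomial family, is given in [7]. The classical undecidability results use integer variables [8] or trigonometric functions of the variables [9], and the noncomputability results of [10] use inexact input. In our problems the variables are real, every constraint is linear in them, and the input is exact.

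Several ideas in the proof have precedents. Hatami and Norine [11] obtained integrality from a polygon inscribed in a convex curve. Richardson [9] used one real variable to sweep through all tuples. Our convex penalty is modelled on Hartman's argument for compositions of differences of convex functions [12]. For finite linear programs, Disser and Skutella [13] encoded hard computations in the path of the simplex method.

## 1. Effective conditions for solvability

This section is auxiliary. It shows that solvability of a polynomial problem can always be confirmed by a finite computation, and that the scalar case is decidable. We shall use the scalarization theorem (see [2] and [1, Theorem 1.2]).

**1.1. Theorem.** *A point of $Z(\sigma)$ is weakly (properly) minimal if and only if it minimizes $\sum_i\alpha_i\langle p_i,\cdot\rangle$ on $Z(\sigma)$ for some $\alpha\ge0$, $\alpha\neq0$ (for some $\alpha>0$).*

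The next step is an effective form of facial reduction [14]. Consider a cone

$$C=\{z\in\mathbb R^D:a_j(n)z\ge0\ \text{ for all } n\in\mathbb N,\ j=1,\dots,m\},$$

where the $a_j(n)$ are linear forms whose coefficients are rational polynomials in $n$. Let $L\supset C$ be a rational subspace. Restrict the forms to $L$, discard the families that become identically zero, and let $\delta_j$ be the degrees of the others. Put $a(j,n)=a_j(n)|_L/(n+1)^{\delta_j}$, and let $a(j,\infty)$ be the leading coefficient of $a_j|_L$.

Let $T_L$ be the set of indices $t=(j,n)$, $n\le\infty$, with $a(t)\ne0$. This omits a computable finite set of isolated indices. Hence $T_L$ is compact, $a$ is continuous on it, and

$$C=\{z\in L:a(t)z\ge0,\ t\in T_L\}.$$

**1.2. Proposition.** 1) *One can compute a rational subspace $L\supset C$ and a rational point $z^0\in L$ with $a(t)z^0>0$ for all $t\in T_L$. In particular, $z^0$ is interior to $C$ relative to $L$.*

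2) *One can decide whether a polynomial system, together with finitely many strict rational linear inequalities, has a solution.*

Proof. 1) Start with $L=\mathbb R^D$. If $T_L$ is empty, take $z^0=0$. Otherwise the convex hull of $a(T_L)$ is compact, and by separation one of two cases occurs.

(i) Some $z\in L$ has $a(t)z>0$ for all $t\in T_L$. Such points form an open subset of $L$, so one of them is rational. For a given rational $z$ the condition can be checked, since it concerns the signs of finitely many polynomials in one variable.

(ii) Zero is a convex combination of finitely many forms $a(t)$. The coefficients can be taken rational.

Search for both kinds of witnesses simultaneously. In case (i), stop. In case (ii), any form occurring with a positive coefficient vanishes on $C$ but not on $L$. Replace $L$ by its kernel and repeat. This happens at most $D$ times.

2) Homogenize the system with a variable $\tau$. Define $C$ by the homogenized constraints, by $\tau\ge0$, and by the homogenized strict inequalities made weak. The system is solvable if and only if $\tau$ and the forms coming from the strict inequalities are all positive at some point of $C$. A form that is nonnegative on $C$ and zero at $z^0$ vanishes on $L$. So it suffices to test the point $z^0$. ∎

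**1.3. Proposition.** *A polynomial problem with a (weakly) minimal point has a rational (weakly) minimal point.*

Proof. Let $x$ be such a point, and let $\delta_j$ be the degree of $g_j(x,\cdot)$, with $\delta_j=-\infty$ for the zero polynomial. Let $\Lambda$ consist of those $y$ for which, for every $j$, the polynomial $g_j(y,\cdot)$ has degree at most $\delta_j$ and vanishes at every zero of $g_j(x,\cdot)$ in $\mathbb N$. Then $\Lambda$ is a rational affine subspace containing $x$.

If $g_j(x,\cdot)\ne0$, there are $c,c'>0$ such that $g_j(x,n)\ge c(n+1)^{\delta_j}$ whenever $g_j(x,n)\ne0$, and

$$|g_j(y,n)-g_j(x,n)|\le c'\|y-x\|(n+1)^{\delta_j}\qquad(y\in\Lambda,\ n\in\mathbb N).$$

Hence $Z(\sigma)$ contains a neighbourhood of $x$ in $\Lambda$. We can therefore write $x=(x'+x'')/2$ with $x',x''$ feasible and $x'$ rational. If a feasible $y$ dominated $x'$ in either sense of Definition 0.1, then $(y+x'')/2$ would dominate $x$ in the same sense. ∎

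**1.4. Theorem.** *The polynomial problems in each of the sets $LW$, $LM$, $LP$ form an r.e. set.*

Proof. Feasibility of a rational point $x$ can be checked. A feasible $x$ is weakly minimal if and only if the system $y\in Z(\sigma)$, $P(y)<P(x)$ is inconsistent. It is minimal if and only if the system

$$y\in Z(\sigma),\qquad P(y)\le P(x),\qquad \sum_i\langle p_i,y-x\rangle<0$$

is inconsistent. Both conditions are decidable by Proposition 1.2. Together with Proposition 1.3 this settles $LW$ and $LM$.

By Theorem 1.1, $x$ is properly minimal if and only if, for some integer $M\ge1$, it is weakly minimal for the criteria $Mp_i+(p_1+\dots+p_l)$, $i=1,\dots,l$. Indeed, weights $\beta\ge0$ with sum one for these criteria give the positive weights $M\beta_i+1$ for the original ones. Conversely, weights $\alpha>0$ with sum one arise, up to a factor, from $\beta_i=((M+l)\alpha_i-1)/M$, which is nonnegative for large $M$. This settles $LP$. ∎

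**1.5. Proposition.** *Solvability of polynomial problems with one criterion is decidable.*

Proof. By Proposition 1.2 we may assume that the feasible set $Z$ is nonempty. We show by induction on $N$ that $v=\inf_Z\langle p,\cdot\rangle$ is rational or $-\infty$ and can be computed. For finite $v$ it then remains to test the system $x\in Z$, $\langle p,x\rangle\le v$.

The case $N=0$ is trivial. Let $R$ be the cone of all $d$ with $\langle p,d\rangle\le0$ and $\langle B_j(n),d\rangle\le0$ for all $j,n$. By Proposition 1.2 we can either verify that $R=\{0\}$ or find a rational $d\in R\setminus\{0\}$.

If $R=\{0\}$, the sublevel sets of $p$ on $Z$ are compact. A minimizer exists, and the search in Theorem 1.4 finds a rational one. If $\langle p,d\rangle<0$, then $v=-\infty$.

Suppose that $\langle p,d\rangle=0$. Apply Proposition 1.2 to the homogenization $C$ of $Z$, and scale $z^0$ to the form $(x^0,1)$. Note that $(d,0)\in C$. Put

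$$T'=\{t\in T_L:a(t)(d,0)=0\},\qquad Z'=\{x:(x,1)\in L,\ a(t)(x,1)\ge0\text{ for }t\in T'\}.$$

From each family, $T'$ contains either all indices or a computable finite set. So $Z'\supset Z$ is given by a computable polynomial system.

Let $x\in Z'$ and $x_\epsilon=(1-\epsilon)x+\epsilon x^0$, where $0<\epsilon<1$. The open sets $\{t\in T_L:a(t)(x_\epsilon+\lambda d,1)>0\}$ increase with $\lambda$ and cover $T_L$. By compactness $x_\epsilon+\lambda d\in Z$ for large $\lambda$. Hence $p$ has the same infimum on $Z'$ as on $Z$. Since $Z'+\mathbb Rd=Z'$, we may intersect $Z'$ with the hyperplane $d^\perp$ and apply the induction hypothesis. ∎

## 2. Arithmetic along the efficient set

We now construct a curve that runs through the solutions of a Diophantine equation, and then show that convex minimization singles out this curve. Both steps use the function

$$f(x)=\max_{n\in\mathbb N}\Big(nx-\frac{n(n-1)}2\Big)=\sum_{k\ge0}\max(x-k,0).$$

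The inequality $y\ge f(x)$ is one polynomial family of degree two. The function $f$ is convex and nondecreasing, vanishes for $x\le0$, and satisfies

$$f(a+\xi)=\frac{a(a+1)}2+(a+1)\xi\qquad(a\in\mathbb N,\ 0\le\xi\le1).\tag{2.1}$$

**2.1. Definition.** A *scheme* is a sequence of rational affine functions $\psi_k:\mathbb R^k\to\mathbb R$, $k=1,\dots,r$. Its *trajectory* is the curve $y(u)=(y_0,\dots,y_r)$, $u\ge0$, given by

$$y_0=u,\qquad y_k=f(\psi_k(y_0,\dots,y_{k-1})).$$

Suppose that finitely many functions of $u$ are built by rational affine operations and applications of $f$. Introducing one coordinate for each application of $f$, we can write all of them as rational affine functions of $y(u)$ for a single scheme.

We need the theorem of Davis, Putnam, Robinson and Matiyasevich [15].

**2.2. Theorem.** *For every r.e. set $\Gamma\subset\mathbb N^2$ there are $q\ge2$ and a polynomial $\pi$ with integer coefficients such that $\Gamma=\{(a_1,a_2):a\in\mathbb N^q,\ \pi(a)=0\}$.*

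**2.3. Proposition.** *For every r.e. set $\Gamma\subset\mathbb N^2$ there are a scheme, a rational polyhedron $Q\subset\mathbb R^{r+1}$ and rational affine functions $\varepsilon,\kappa$ on $\mathbb R^{r+1}$ such that*

$$\Gamma=\{(\varepsilon(y(u)),\kappa(y(u))):u\ge0,\ y(u)\in Q\}.$$

Proof. For $x\ge0$ put

$$D(x)=2f(x)-2f(x-\tfrac12)-x,\qquad S(x)=x-D(x),\qquad W(x)=2f(x)-2f(S(x)).$$

Write $x=a+\xi$ as in (2.1). The difference $f(x)-f(x-\frac12)$ equals $a/2+\xi$ if $\xi\le\frac12$, and $(a+1)/2$ if $\xi\ge\frac12$. So $D(x)$ is the distance from $x$ to $\mathbb N$. Consequently $0\le S(x)\le x$, $W(x)\ge0$, and

$$S(a+\xi)=a,\qquad W(a+\xi)=2(a+1)\xi\qquad(a\in\mathbb N,\ 0\le\xi\le\tfrac12).\tag{2.2}$$

Take $q$ and $\pi$ from Theorem 2.2. Define functions of $u$ by

$$x_1=u,\qquad x_{i+1}=W(x_i),\qquad c_i=S(x_i),\qquad a_i=c_i-c_{i+1}\qquad(1\le i\le q),$$

where $c_{q+1}=0$. By (2.1),

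$$f(a+a')-f(a)-f(a')=aa'\qquad(a,a'\in\mathbb N).$$

Let $\tilde\pi$ be obtained from $\pi$ by computing every monomial through repeated use of the left side of this identity. Then $\tilde\pi=\pi$ on $\mathbb N^q$.

Choose a scheme for which all $D(c_i)$, all $a_i$ and $\tilde\pi(a)$ are affine functions of $y(u)$. Use these affine functions to define $Q$ by

$$D(c_i)=0,\qquad a_i\ge0\qquad(1\le i\le q),\qquad\tilde\pi(a)=0,$$

and let $\varepsilon,\kappa$ be the ones representing $a_1,a_2$.

If $y(u)\in Q$, then all $c_i$ belong to $\mathbb N$. Therefore

$$a\in\mathbb N^q,\qquad\pi(a)=0,\qquad a_1+\dots+a_q=c_1\le u.\tag{2.3}$$

Conversely, let $a\in\mathbb N^q$ be a zero of $\pi$. Put $c_i=a_i+\dots+a_q$ and

$$x_q=c_q,\qquad x_i=c_i+\frac{x_{i+1}}{2(c_i+1)}\qquad(i=q-1,\dots,1).$$

Downward induction gives $0\le x_i-c_i\le\frac12$, because $0\le x_{i+1}\le c_{i+1}+\frac12\le c_i+1$. By (2.2), $S(x_i)=c_i$ for $i\le q$ and $W(x_i)=x_{i+1}$ for $i<q$. So $u=x_1$ produces the given tuple $a$, and $y(u)\in Q$. ∎

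The equations of a trajectory are not convex conditions. We relax them to the convex set

$$Y=\{y:\ y_0\ge0,\ \ y_k\ge f(\psi_k(y_0,\dots,y_{k-1})),\ k=1,\dots,r\}\subset\mathbb R_+^{r+1}.$$

Raising one coordinate may allow later coordinates to fall, at a rate that is unbounded as $u\to\infty$. We therefore need a penalty that grows fast enough to outweigh this gain along the whole trajectory. Put $E(s)=2f(s+2)$, and let $E^\nu$ be its $\nu$-th iterate.

**2.4. Proposition.** *For every scheme there are integers $\nu_0,\dots,\nu_r\ge1$ such that the functions*

$$\Phi(y)=\sum_{k=0}^rE^{\nu_k}(y_0+\dots+y_k),\qquad V(u)=\Phi(y(u))$$

*have the following properties.*

1) *For $y\in Y$ we have $\Phi(y)\ge V(y_0)$, with equality only if $y=y(y_0)$.*

2) *$V$ is convex on $[0,\infty)$, and its right derivative satisfies $1\le V'_+(u)<\infty$.*

Proof. By (2.1), $f'_+(x)\ge x$ and $f(x)\ge x^2/2$ for $x\ge0$. Thus, for $s\ge0$, we have $E(s)\ge(s+2)^2$ and $E'_+(s)\ge2(s+2)$. By induction $E^j(s)+2\ge(s+2)^{2^j}$, and the chain rule gives

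$$(E^{j+1})'_+(s)\ge2(s+2)^{2^j}\qquad(s\ge0,\ j\ge0).\tag{2.4}$$

Write $|\cdot|$ for the $\ell_1$-norm. Call a map *tame* if, for some integer $c\ge0$ and every $\rho\ge0$, it is Lipschitz with constant $(\rho+2)^c$ on the part of its domain where $|\eta|\le\rho$. Equivalently, this Lipschitz constant is bounded by a polynomial in $\rho$. Tame maps have polynomial growth, so their sums and compositions are tame. Affine maps, $f$ and $E$ are tame.

We define tame functions $V_k,G_k$ on $\mathbb R_+^{k+1}$ by downward induction, starting with $V_r=0$. Suppose that $V_k$ is tame with exponent $c$. Choose $j$ with $2^j\ge c$ and put

$$\nu_k=j+1,\qquad G_k(\eta)=E^{\nu_k}(|\eta|)+V_k(\eta).$$

If $k\ge1$, also put

$$V_{k-1}(\eta)=G_k\big(\eta,f(\psi_k(\eta))\big),\qquad\eta\in\mathbb R_+^k.$$

As a function of its last variable, $G_k$ is locally Lipschitz. By (2.4), its derivative in that variable is almost everywhere at least

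$$2(|\eta|+2)^{2^j}-(|\eta|+2)^c\ge1.\tag{2.5}$$

Let $y\in Y$. Put $\eta_k=(y_0,\dots,y_k)$ and $\Delta_k=y_k-f(\psi_k(\eta_{k-1}))\ge0$. Integrating (2.5), we obtain

$$E^{\nu_k}(|\eta_k|)+V_k(\eta_k)\ge V_{k-1}(\eta_{k-1})+\Delta_k\qquad(k=1,\dots,r),$$

with equality when $\Delta_k=0$. Sum these inequalities and add $E^{\nu_0}(y_0)$ to both sides. This gives

$$\Phi(y)\ge G_0(y_0)+\Delta_1+\dots+\Delta_r,$$

with equality on the trajectory. Hence $V=G_0$, and 1) follows.

Since $E$ is convex and nondecreasing, $\Phi$ is convex. Therefore $V(u)=\min\{\Phi(y):y\in Y,\ y_0=u\}$ is convex. The bounds on $V'_+$ follow from (2.5) and the tameness of $G_0$. ∎

We record three ways of expressing conditions by polynomial systems of degree two.

**2.5. Proposition.** 1) *The inequality $\varphi\ge\Phi(y)$ holds if and only if there are numbers $v_{k,i}$, $0\le k\le r$, $1\le i\le\nu_k$, with*

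$$v_{k,1}\ge E(y_0+\dots+y_k),\qquad v_{k,i+1}\ge E(v_{k,i})\quad(i<\nu_k),\qquad\varphi\ge\sum_kv_{k,\nu_k}.$$

2) *The family $wn^2-2n+u\ge0$, $n\in\mathbb N$, is equivalent to $u\ge0$, $w\ge h(u)$, where*

$$h(u)=\max_{n\ge1}\frac{2n-u}{n^2}.$$

*On $[0,\infty)$ the function $h$ is positive, convex and strictly decreasing, and $-1\le h'_+(u)<0$.*

3) *Let $s,\rho_1,\dots,\rho_k$ be real numbers, $k\ge1$. There is $\lambda\in\mathbb R$ with*

$$sn^2-\rho_in+\lambda\ge0\qquad(n\in\mathbb N,\ i=1,\dots,k)$$

*if and only if either $s>0$, or $s=0$ and all $\rho_i\le0$.*

Proof. 1) This follows from the monotonicity of $E$.

2) The index $n=0$ gives $u\ge0$. The terms $(2n-u)/n^2$ are eventually positive and tend to zero, so their maximum is attained and positive. Each term is affine in $u$ with slope in $[-1,0)$. Hence $h$ is convex, strictly decreasing and Lipschitz with constant one. By convexity, $h'_+(u)\le h(u+1)-h(u)<0$.

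3) The sequence $sn^2-\rho n$ is bounded below exactly when $s>0$, or $s=0$ and $\rho\le0$. ∎

## 3. Relations between the solvability sets

Fix r.e. sets $A_P\subset A_M\subset A_W\subset\mathbb N$. Apply Proposition 2.3 to

$$\Gamma=(A_P\times\{0\})\cup(A_M\times\{1\})\cup(A_W\times\{2\}),$$

and let $Y,\Phi,V$ belong to the resulting scheme. For $e\in\mathbb N$, let $X_e$ be the set of points $x=(y,\varphi,w,z,s_1,s_2)$ satisfying:

(a) $y\in Y$, $\ \varphi\ge\Phi(y)$, $\ w\ge h(y_0)$, $\ z\ge0$;

(b) either $s_1>0$, or else $s_1=0$, $\ y\in Q$, $\ \varepsilon(y)=e$ and $z\ge\kappa(y)$;

(c) either $s_2>0$, or else $s_2=0$ and $\kappa(y)\le1$.

By Proposition 2.5, $X_e$ is the projection of the solution set of a polynomial system of degree two, with auxiliary variables $v_{k,i},\lambda_1,\lambda_2$. Let $\sigma_e$ be this system with the three criteria

$$\varphi+s_1,\qquad w+s_1,\qquad w+z+s_2.$$

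Let $\sigma'_e$ be the same system with only the first two criteria.

The parameter $e$ occurs only in the two families $s_1n^2\pm(\varepsilon(y)-e)n+\lambda_1\ge0$. So $(\sigma_e)$ and $(\sigma'_e)$ are lines. All criteria are positive on the feasible set.

To obtain a Slater point, take $y_0=z=s_1=s_2=1$. Then choose $y_1,\dots,y_r$, the $v_{k,i}$, and $\varphi,w,\lambda_1,\lambda_2$ successively large enough. The constraints at $n=\infty$ are strict as well, since the coefficients of $n^2$ are positive constants or one of $w,s_1,s_2$.

**3.1. Proposition.** 1) *The problem $\sigma_e$ belongs to $LP$, $LM$, $LW$ if and only if $e$ belongs to $A_P$, $A_M$, $A_W$, respectively.*

2) *If $e\in A_W$, then $\sigma'_e\in LP$. If $e\notin A_W$, then $\sigma'_e\notin LW$.*

Proof. The criteria do not involve the auxiliary variables, so we may work in $X_e$. Let $\alpha\ge0$, $\alpha\ne0$, and write $\gamma=\alpha_2+\alpha_3$, $u=y_0$. The weighted sum of the criteria is

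$$\begin{aligned}F_\alpha(x)={}&\big[\alpha_1V(u)+\gamma h(u)\big]+\alpha_1(\varphi-V(u))+\gamma(w-h(u))\\&+(\alpha_1+\alpha_2)s_1+\alpha_3(z+s_2).\end{aligned}$$

The four terms after the bracket are nonnegative on $X_e$. For every $u\ge0$ their sum can be made arbitrarily small: take $y=y(u)$, $\varphi=V(u)$, $w=h(u)$, $z=0$, and small positive $s_1,s_2$. Therefore

$(*)$ *a point of $X_e$ minimizes $F_\alpha$ if and only if $u$ minimizes $\alpha_1V+\gamma h$ on $[0,\infty)$ and the four remaining terms vanish.*

*Necessity in 1).* Let $x$ be weakly minimal, so that it minimizes some $F_\alpha$. If $\alpha_1=0$, then $\gamma>0$ and the bracket has no minimizer. Hence $\alpha_1>0$, and $(*)$ gives $\varphi=V(u)$ and $s_1=0$. By Proposition 2.4, $y=y(u)$. Condition (b) and Proposition 2.3 now give

$$(e,\kappa(y))\in\Gamma,\qquad z\ge\kappa(y).$$

In particular, $e\in A_W$.

If $x$ is minimal, then $s_2=0$, since otherwise we could halve $s_2$. By (c), $\kappa(y)\le1$, so $e\in A_M$.

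If $x$ is properly minimal, we may take $\alpha>0$. Then $z=0$ by $(*)$. Hence $\kappa(y)=0$ and $e\in A_P$.

*Sufficiency in 1).* Let $(e,k)\in\Gamma$. Choose $u\ge0$ with $y(u)\in Q$, $\varepsilon(y(u))=e$ and $\kappa(y(u))=k$. Define $x\in X_e$ by

$$y=y(u),\quad\varphi=V(u),\quad w=h(u),\quad z=k,\quad s_1=0,\quad s_2=\max(k-1,0).$$

Put $\gamma=-V'_+(u)/h'_+(u)>0$. The convex function $V+\gamma h$ has right derivative zero at $u$, so it attains its minimum there. By $(*)$, $x$ minimizes $F_{(1,\gamma,0)}$ and is weakly minimal. This settles the case $k=2$.

If $k=0$, then $x$ also minimizes $F_{(1,\gamma/2,\gamma/2)}$ and is properly minimal.

Let $k=1$, and suppose that $x'\in X_e$ satisfies $P(x')\le P(x)$. Then $x'$ also minimizes $F_{(1,\gamma,0)}$, and the first two criteria agree at $x$ and $x'$. By $(*)$ and Proposition 2.4, $s'_1=0$, $y'=y(u')$ and $w'=h(u')$. Equality in the second criterion gives $h(u')=h(u)$, hence $u'=u$. Now (b) gives $z'\ge1$, so the third criterion at $x'$ is at least $h(u)+1$, its value at $x$. Thus $x$ is minimal.

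2) The weighted sums for $\sigma'_e$ are the functions $F_\alpha$ with $\alpha_3=0$. If one of them attains its minimum, then $e\in A_W$, as shown above. If $e\in A_W$, the point $x$ constructed above minimizes the sum with the positive weights $(1,\gamma)$. ∎

We can now state the main result.

**3.2. Theorem.** 1) *For every r.e. set $A\subset\mathbb N$ there is a line $(\sigma_e)$ with two criteria such that $\sigma_e\in LP$ for $e\in A$ and $\sigma_e\notin LW$ for $e\notin A$.*

2) *Let $l\ge3$. For sets $A_P,A_M,A_W\subset\mathbb N$ the following are equivalent:*

a) *the three sets are r.e. and $A_P\subset A_M\subset A_W$;*

b) *there is a line $(\sigma_e)$ with $l$ criteria such that*

$$A_P=\{e:\sigma_e\in LP\},\qquad A_M=\{e:\sigma_e\in LM\},\qquad A_W=\{e:\sigma_e\in LW\}.$$

*In both parts the line can be chosen of degree two, with every problem satisfying the Slater condition and having criteria that are positive on its feasible set.*

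*Consequently, for each $l\ge2$, membership of a polynomial problem of degree two in $LP$, in $LM$ or in $LW$ is many-one equivalent to the halting problem. This remains true for suitable fixed values of $N$ and $m$.*

Proof. For 1), use Proposition 3.1, part 2), with $A_P=A_M=A_W=A$. The implication a)$\Rightarrow$b) for $l=3$ is part 1) of that proposition. Repeating a criterion changes none of the three sets of solutions, so the constructions extend to larger $l$. The implication b)$\Rightarrow$a) follows from Theorem 1.4 and the inclusions $LP\subset LM\subset LW$. For the last assertion, take $A$ in 1) to be the halting set and use Theorem 1.4. ∎

**3.3. Corollary.** 1) *The polynomial problems of degree two with two criteria that are unsolvable, in any one of the three senses, do not form an r.e. set. Hence no theorem of the alternative characterizes them by finite, algorithmically checkable certificates.*

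2) *There is a line of degree two with two criteria for which no computable function of $e$ bounds the norm of some weakly minimal point of every $\sigma_e\in LW$.*

3) *With three criteria, there is a line contained in $LW$ on which membership in $LM$ is undecidable, and a line contained in $LM$ on which membership in $LP$ is undecidable.*

Proof. Let $A$ be r.e. and undecidable. Its complement is not r.e., which gives 1).

For 2), take the line constructed for $A$. At a weakly minimal point we have $y=y(u)\in Q$ and $\varepsilon(y)=e$. By (2.3), $\pi$ then has a zero $a\in\mathbb N^q$ with $a_1=e$ and $\sum a_i\le u$. A computable bound on $u$ would let us decide $A$ by a finite search.

For 3), use the triples $(\emptyset,A,\mathbb N)$ and $(A,\mathbb N,\mathbb N)$. ∎

**3.4. Remark.** The numbers of criteria and the degree in Theorem 3.2 cannot be lowered.

One criterion is decidable by Proposition 1.5. A family $c_0(x)+c_1(x)n\ge0$ is equivalent to $c_0(x)\ge0$, $c_1(x)\ge0$. So systems of degree one define polyhedra, and the three questions are then decidable, for instance by [3].

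Part 2) fails for $l=2$. By Theorem 1.1, a bicriteria problem outside $LP$ is in $LW$ exactly when one of its two criteria attains its minimum. Hence $A_P=\emptyset$ forces $A_W$ to be decidable.

We have not determined the least values of $N$ and $m$ for which undecidability occurs.

Finally, (0.1) locates the undecidability in the space $\theta$.

**3.5. Proposition.** *There is an algorithm that decides membership in $LP$, $LM$ and $LW$ for every polynomial problem outside the boundary of $\operatorname{int}LP$. This boundary is closed and nowhere dense in $\theta$.*

Proof. Let $K=\{d:\langle B(t),d\rangle\le0,\ t\in T\}$. Using Proposition 1.2, test whether $Z(\sigma)=\emptyset$, and whether some $d\in K$ has $P(d)<0$. In either case $\sigma\notin LW$. Otherwise run the search of Theorem 1.4 for a proof that $\sigma\in LP$.

Suppose that the search is reached. Since $P(K)$ misses the open negative orthant, there is $\alpha\ge0$, $\alpha\ne0$, such that $p=\sum\alpha_ip_i$ is nonnegative on $K$. For $\delta>0$ the convex function $\langle p,x\rangle+\delta\sqrt{1+\|x\|_2^2}$ tends to infinity along every nonzero direction in $K$. It therefore attains its minimum on $Z(\sigma)$.

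Let $p'$ be its gradient at a minimizer. Then $\|p'-p\|_2<\delta$, and $\langle p',\cdot\rangle$ attains its minimum on $Z(\sigma)$ at the same point. Choose $i$ with $\alpha_i>0$ and replace $p_i$ by $p_i+(p'-p)/\alpha_i$. The new problem belongs to $LW$. Letting $\delta\to0$ and using (0.1), we get $\sigma\in\overline{\operatorname{int}LP}$.

So if $\sigma$ is not a boundary point of $\operatorname{int}LP$, it belongs to $LP$ and the search terminates. The last assertion holds for the boundary of any open set. ∎

## References

1. M. I. Todorov. Existence of solutions of linear vector semi-infinite optimization problems. *Mathematica Balkanica, New Series*, **4**, 1990, Fasc. 4.
2. A. M. Geoffrion. Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.*, **22**, 1968, 618–630.
3. A. Tarski. A Decision Method for Elementary Algebra and Geometry. Berkeley, 1951.
4. J. H. Lee, N. Sisarat, L. Jiao. Multi-objective convex polynomial optimization and semidefinite programming relaxations. arXiv:1903.10137.
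5. J. Nie, Z. Yang. The multi-objective polynomial optimization. arXiv:2108.04336.
6. A. Basu, K. Martin, C. T. Ryan. Projection: a unified approach to semi-infinite linear programs and duality in convex programming. *Math. Oper. Res.*, **40**, 2015, 146–170.
7. M. Infusino, T. Kuna, J. L. Lebowitz, E. R. Speer. The truncated moment problem on $\mathbb N_0$. *J. Math. Anal. Appl.*, **452**, 2017, 443–468.
8. R. G. Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. *Oper. Res.*, **21**, 1973, 221–224.
9. D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic*, **33**, 1968, 514–520.
10. A. Bastounis, A. C. Hansen, V. Vlačić. The extended Smale's 9th problem. arXiv:2110.15734.
11. H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, **24**, 2011, 547–565.
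12. P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.*, **9**, 1959, 707–713.
13. Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. *ACM Trans. Algorithms*, **15**, 2019, Article 5.
14. J. M. Borwein, H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, **83**, 1981, 495–530.
15. Yu. V. Matiyasevich. Hilbert's Tenth Problem. MIT Press, Cambridge, 1993.
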